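# Efficient PAC Learning of Realizable-Statistic Models Can Require Nearly 1/ε⁴ Examples, Assuming LPN or LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal (2025) showed that minimizing a convex, Lipschitz, strongly proper composite surrogate learns a realizable-statistic model (RSM) with linear scores of norm $W$ to target regret $\epsilon$ from $O(W^2/\epsilon^4)$ examples. We show that, in this generality, the bound is essentially optimal among all polynomial-time learners, provided that learning parity with noise (LPN) or learning with errors (LWE) is hard for polynomial-size circuits.

For every finite target loss with at least three labels and no universally best prediction, we construct one fixed surrogate whose RSM requires $W^2\epsilon^{-4+o(1)}$ examples in polynomial time. This holds when $W$ exceeds a constant and the dimension $p\ge W^2$ is any fixed positive power of $1/\epsilon$. Without a time limit, $\widetilde O(p/\epsilon^2)$ examples suffice. Under the same assumption, every number in $(2,4]$ is the exact polynomial-time exponent of $1/\epsilon$ for some such RSM, and surrogate risk minimization attains it. Unconditionally, no bounded convex surrogate with polynomially bounded Lipschitz constant and diameter improves the exponent of the square-root regret transfer on our hardest RSM.

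Our surrogates are built for this purpose. They equal the logistic loss outside an arbitrarily small ball, but the lower bounds do not apply to the logistic loss itself.

## 1 Introduction

Many guarantees for convex surrogates are proved in two steps. Uniform convergence bounds the surrogate regret after $m$ examples by $O(m^{-1/2})$, and a regret transfer bound then takes a square root. The result is a sample complexity of order $\epsilon^{-4}$. This is what the GLM-tron guarantee [14] gives for classification, and it recurs in structured prediction [9]. Agarwal [1] established it for a broad family of *realizable-statistic models* (RSMs), in which a statistic of the conditional label distribution lies in a known function class. With $p$ features, however, exhaustive search needs only about $p/\epsilon^2$ examples. One might therefore expect a better analysis, surrogate or algorithm to remove the fourth power when $p$ is small.

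Earlier work gives evidence in both directions. Square-root transfer is unavoidable for large families of smooth surrogates [13, 15, 3]. Yet polyhedral surrogates [13], and even some smooth ones [8], have linear transfer when regret is measured against all measurable functions. None of these results constrains arbitrary learners. Gaps between efficient and unrestricted sample complexity are known from cryptography [10] and from planted problems [7]. Closest to our setting, Diakonikolas et al. [11] gave statistical query and low-degree evidence for a gap of $\epsilon^{-2}$ against $\epsilon^{-1}$ for margin halfspaces with random classification noise.

Here we show that the fourth power is necessary for efficient learning of some RSMs, assuming that LPN or LWE is hard. To our knowledge, this is the first such bound in low dimension for a well-specified model with a convex matching loss. It covers improper learners and needs only three classes or two tags. It also matches the factor $W^2$ in the bound of [1].

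The idea is visible in the convex function

$$\tfrac12u_2^2+\tfrac{\epsilon^2}{2}\cos(Ku_1)\sin(u_2/\epsilon)+\epsilon^2K^2u_1^2 .$$

On the line $u_2=0$, its gradient is $\big(2\epsilon^2K^2u_1,\ \tfrac\epsilon2\cos(Ku_1)\big)$. The second coordinate is a periodic signal of amplitude about $\epsilon$, and periodic links can encode cryptographic problems [18]. Convexity forces a monotone trend that reveals the secret, but this trend lies in the other coordinate and has amplitude only about $\epsilon^2$. With far fewer than $\epsilon^{-4}$ examples it is statistically invisible, so a reduction may omit it. We place such functions at all scales inside one potential, and glue that potential into the logistic one at a decision boundary of the target loss.

**Table 1.** Exponent of $1/\epsilon$ in the target loss sample complexity, at fixed norm, allowing polynomial factors in the dimension.

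| Model | Unrestricted learners | Polynomial-time learners |
|---|---|---|
| Sigmoid or softmax of linear scores (standard) | $2$ | $2$ |
| Any RSM of Section 2.1 | at most $2$ | at most $4$ [1] |
| Our RSM with parameter $\zeta\in(2,4]$ | $2$ | exactly $\zeta$, assuming LPN or LWE |

**Organization of the paper.** Section 2 states the model and the results. Section 3 constructs the surrogates, and Section 4 specializes them to three learning problems. Proofs are in the Appendix.

**Notation.** Vector norms are Euclidean. We write $\mathbb Z_M=\{0,\dots,M-1\}$ and $B_\Phi(\mathbf u,\mathbf u')=\Phi(\mathbf u)-\Phi(\mathbf u')-\langle\nabla\Phi(\mathbf u'),\mathbf u-\mathbf u'\rangle$. Constants may depend on the target loss, the surrogate and the hardness assumption, but not on $p$, $W$ or $\epsilon$ unless stated. We take $W$ and $1/\epsilon\ge2$ to be positive integers. The finitely many real constants that define a problem are available to any required precision.

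## 2 Canonical RSMs and Main Results

### 2.1 Canonical RSMs

**Problem setup.** Let $\mathcal Y$ and $\widehat{\mathcal Y}$ be finite. Let $\boldsymbol\phi:\mathcal Y\to\mathbb R^d$ be such that $\mathcal C=\operatorname{conv}\boldsymbol\phi(\mathcal Y)$ has nonempty interior. The statistic is $\boldsymbol\tau(\mathbf p)=\sum_yp_y\boldsymbol\phi(y)$. The target loss has the form

$$L_{y,\widehat y}=\ell(\boldsymbol\phi(y),\widehat y),\qquad \ell(\mathbf q,\widehat y)=\langle\mathbf q,\mathbf a_{\widehat y}\rangle+b_{\widehat y}.$$

A prediction is *optimal at* $\mathbf q$ if it minimizes $\ell(\mathbf q,\cdot)$, and $\mathrm{pred}(\mathbf q)$ denotes one such prediction. Put $\kappa=2\max_{\widehat y}\|\mathbf a_{\widehat y}\|$ and $\rho=\operatorname{diam}\mathcal C$.

**Definition 1 (Admissible problem).** *The pair $(\mathbf L,\boldsymbol\phi)$ is admissible if $d\ge2$ and no prediction is optimal at every point of $\mathcal C$.*

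The *logistic potential* is $\Phi_0(\mathbf u)=\ln\sum_{\mathbf c}e^{\langle\mathbf c,\mathbf u\rangle}$, where $\mathbf c$ ranges over the vertices of $\mathcal C$. Its Hessian is a positive definite covariance matrix, bounded above by $H_0\mathbf I$ with $H_0=\rho^2$.

**Definition 2 (Regular potential).** *A function $\Phi\ge\Phi_0$ is a regular potential if it is strictly convex, has an $H$-Lipschitz gradient for some $H$, and equals $\Phi_0$ outside a bounded set. Its transfer function and canonical surrogate are*

$$\boldsymbol\sigma=\nabla\Phi,\qquad \psi(y,\mathbf u)=\Phi(\mathbf u)-\langle\boldsymbol\phi(y),\mathbf u\rangle .$$

Surrogates of this form are standard [2, 16]. Let $\mathcal X$ be the unit ball of $\mathbb R^p$. Let $\mathcal F_{p,W}$ consist of the maps $\mathbf x\mapsto\mathbf W^\top\mathbf x$ for which every column of $\mathbf W\in\mathbb R^{p\times d}$ has norm at most $W$. The RSM $\mathcal D_{p,W}$ consists of the distributions on $\mathcal X\times\mathcal Y$ with

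$$\mathbf E[\boldsymbol\phi(Y)\mid X=\mathbf x]=\boldsymbol\sigma(\mathbf f^*(\mathbf x))\quad\text{for some }\mathbf f^*\in\mathcal F_{p,W}.$$

We write $\mathrm{reg}_D[h]$ for the excess $\mathbf L$-risk of $h$ over the Bayes optimal model $\mathrm{pred}\circ\boldsymbol\sigma\circ\mathbf f^*$. Likewise, $\mathrm{reg}^\psi_D[\mathbf f]$ is the excess $\psi$-risk of $\mathbf f$ over $\mathbf f^*$.

**Lemma 1 (Canonical RSMs satisfy the conditions of [1]).** *For a regular potential, $\boldsymbol\sigma$ is a bijection from $\mathbb R^d$ onto $\operatorname{int}\mathcal C$. The loss $\psi$ is nonnegative, convex, $\rho$-Lipschitz, and $(1/H)$-strongly proper composite for $\boldsymbol\tau$ with link $\boldsymbol\sigma^{-1}$:*

$$\mathbf E_{Y\sim\mathbf p}\psi(Y,\mathbf u)-\inf_{\mathbf u'}\mathbf E_{Y\sim\mathbf p}\psi(Y,\mathbf u')\ge\tfrac1{2H}\|\boldsymbol\sigma(\mathbf u)-\boldsymbol\tau(\mathbf p)\|^2 .$$

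*For $D\in\mathcal D_{p,W}$ and $\mathbf f\in\mathcal F_{p,W}$,*

$$\mathrm{reg}_D[\mathrm{pred}\circ\boldsymbol\sigma\circ\mathbf f]\le\kappa\,\mathbf E\|\boldsymbol\sigma(\mathbf f(X))-\boldsymbol\sigma(\mathbf f^*(X))\|\le\kappa\sqrt{2H\,\mathrm{reg}^\psi_D[\mathbf f]}.\tag{1}$$

As for the logistic losses in [1], statistics on the boundary of $\mathcal C$ correspond to infinite scores. They do not occur in $\mathcal D_{p,W}$.

**Learners.** A *learner* receives $p,W,\epsilon$ and $m(p,W,\epsilon)$ examples from any $D\in\mathcal D_{p,W}$. With probability at least $2/3$, it must output a predictor $h$ with $\mathrm{reg}_D[h]\le\epsilon$. It may be tailored to $\Phi$, and $h$ may have any form. The learner is *efficient* if training and evaluating $h$ take time polynomial in $p$, $W$, $1/\epsilon$ and the bit length of an instance.

**Hardness assumption.** For each $n$, fix a modulus $2\le M\le n^{O(1)}$ and a noise variable $e$ that is symmetric modulo $M$. We require $\chi=\mathbf E\cos(2\pi e/M)$ to be bounded below by a positive constant. The task is to distinguish independent samples $(\mathbf z,\langle\mathbf s,\mathbf z\rangle+e\bmod M)$ from uniform samples. Here $\mathbf z$ is uniform in $\mathbb Z_M^n$, and all samples share one uniform secret $\mathbf s\in\mathbb Z_M^n$.

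**Assumption A.** *For some such choice of moduli and noise, every polynomial-size circuit family has distinguishing advantage below $1/4$ for all large $n$.*

Either constant-noise LPN [6], where $M=2$, or LWE with Regev's parameters [17] suffices. The *subexponential* version of Assumption A asks the same of circuits of size $2^{n^a}$, for some $a>0$.

### 2.2 Main Results

Fix an admissible problem, an exponent $\zeta\in(2,4]$ and a radius $r\in(0,1/4]$. Section 3 constructs a regular potential $\Phi_{\zeta,r}$ that equals $\Phi_0$ outside a ball of radius $r$, together with a constant $W_0$. Neither depends on $p$, $W$ or $\epsilon$. The results below concern its RSM. We first record the upper bounds, whose proofs use standard tools.

**Theorem 2 (Upper bounds).**

*(i) Approximate minimization of the empirical $\psi$-risk is an efficient learner with $m=O(W^2/\epsilon^4)$.*

*(ii) For fixed $W$, it is an efficient learner with $m=O(p\ln(1/\epsilon)/\epsilon^\zeta)$.*

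*(iii) Without a time limit, $m=O(p\ln(W/\epsilon)/\epsilon^2)$ suffices. For $W\ge W_0$ and small $\epsilon$, every learner needs $m=\Omega(1/\epsilon^2)$.*

**Theorem 3 (Lower bound for all efficient learners).** *Fix $c\in(0,1)$ and an efficient learner. The following hold for all sufficiently small $\epsilon$, all $W_0\le W\le\epsilon^{-1/c}$ and all $p\le\epsilon^{-1/c}$.*

*(i) Under Assumption A, if $p\ge\epsilon^{-c}$, then*

$$m(p,W,\epsilon)\ \ge\ \frac{\min\{p,W^2\}}{\epsilon^{\zeta-c}}.$$

*(ii) Under its subexponential version, there is a constant $C$ such that, if $p\ge\ln^C(1/\epsilon)$, then*

$$m(p,W,\epsilon)\ \ge\ \frac{\min\{p,W^2\}}{\epsilon^{\zeta}\ln^C(1/\epsilon)}.$$

For $\zeta=4$ and $p\ge W^2$, this matches Theorem 2(i), which is the bound of [1], in both $W$ and $\epsilon$. Taking $p=\lceil\epsilon^{-c}\rceil$ with $c$ arbitrarily small, and comparing with Theorem 2(ii), gives the following.

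**Corollary 4 (Every exponent occurs).** *Fix $W\ge W_0$. The infimum of the exponents $z$ for which a learner can use $\mathrm{poly}(p)/\epsilon^z$ examples is $2$. Under Assumption A, the same infimum over efficient learners is $\zeta$.*

The next result needs no hardness assumption. Its first part allows a different loss, a different hypothesis space and a different decoding, all of which may depend on $\epsilon$ and $p$.

**Theorem 5 (Unconditional lower bounds).** *There is a constant $C$ for which the following holds for all small $\epsilon$. Let $\ln^2(1/\epsilon)\le n\le\epsilon^{-(\zeta-2)/24}$, and put $\beta_*=C\big(\epsilon n^2\ln^3(1/\epsilon)\big)^{\zeta/2}$.*

*(i) Let $\mathcal K$ be a nonempty closed convex set of diameter $R$ in a Hilbert space. Let $\psi'(\mathbf w;\mathbf x,y)$ be convex and $G$-Lipschitz in $\mathbf w$ on that space, with values in $[0,1]$ for $\mathbf w\in\mathcal K$, and suppose $GR\le2^{n/4}$. Let $\mathbf w\mapsto h_{\mathbf w}$ be any map to predictors. Then there are $D\in\mathcal D_{n+1,W_0}$ and $\mathbf w\in\mathcal K$ with*

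$$\mathbf E_D\psi'(\mathbf w;X,Y)-\inf_{\mathbf w'\in\mathcal K}\mathbf E_D\psi'(\mathbf w';X,Y)\le\beta_*\qquad\text{and}\qquad\mathrm{reg}_D[h_{\mathbf w}]>\epsilon .$$

*(ii) A learner for $\mathcal D_{n+1,W_0}$ that uses only $[-1,1]$-valued statistical queries of tolerance $\beta_*$ needs more than $2^{n/2}$ queries.*

For $\zeta=4$ and $n=\lceil\ln^2(1/\epsilon)\rceil$, part (i) covers every such surrogate with $GR\le\mathrm{poly}(1/\epsilon)$. Surrogate regret $\widetilde O(\epsilon^2)$ then fails to guarantee target regret $\epsilon$. This is consistent with the linear bounds of [13, 8], which measure surrogate regret against all measurable functions.

Finally, the gap survives additional smoothness.

**Theorem 6 (Smooth hard surrogates).** *Let $\zeta=4$. For each integer $k\ge2$, there is a $C^k$ regular potential for which Theorems 2 and 3 hold. There is also a $C^\infty$ regular potential for which Theorems 2 and 3(ii) hold. Both equal $\Phi_0$ outside a ball of radius $r$.*

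## 3 The Hard Surrogate

**A point on a decision boundary.** Let $\widehat y_+$ be optimal at some interior point of $\mathcal C$. By admissibility and continuity, it is not optimal at some other interior point. Let $\mathbf q_0$ be the last point on the segment from the first to the second at which $\widehat y_+$ is optimal. Let $\widehat y_-$ be optimal along a sequence of later points tending to $\mathbf q_0$. Both predictions are optimal at $\mathbf q_0$, and their slopes differ. Put

$$\Delta=\|\mathbf a_{\widehat y_-}-\mathbf a_{\widehat y_+}\|,\qquad \mathbf v=\frac{\mathbf a_{\widehat y_-}-\mathbf a_{\widehat y_+}}{\Delta},\qquad \mathbf u_0=(\nabla\Phi_0)^{-1}(\mathbf q_0),\qquad W_0=\lceil2\|\mathbf u_0\|+4\rceil .$$

The coordinates $u_1,\dots,u_d$ below refer to an orthonormal basis $\mathbf e_1,\dots,\mathbf e_d$ with $\mathbf e_2=\mathbf v$.

**A nearly flat direction.** Let $\theta=2-\zeta/2\in[0,1)$ and $\mu_0=1$. For $j\ge1$, put

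$$t_j=\frac{2^{-\theta j}}{j},\qquad \lambda_j=\frac{2^{-\theta j}}{2j^3},\qquad \mu_j=2^{-(1-\theta)j}.$$

Define $A:\mathbb R\to\mathbb R$ by $A(0)=A'(0)=0$ and the following choice of $A''$. It is even and continuous, satisfies $A''(t_j)=\mu_{j-1}^2$, is linear on each $[t_{j+1},t_j]$, and equals $1$ beyond $t_1$. Let

$$\Gamma(\mathbf u)=A(u_1)+\tfrac12\textstyle\sum_{l\ge2}u_l^2 .$$

**Waves at all scales.** Since $t_j-t_{j+1}\ge j\lambda_j$, the interval $[t_{j+1},t_j]$ contains the $j$ nonoverlapping intervals $[t_{ji},t_{ji}+\lambda_j]$, where $t_{ji}=t_{j+1}+(i-1)\lambda_j$ and $1\le i\le j$. Fix an explicit smooth function $\omega:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals $1$ on $[1/4,3/4]$. Put

$$g_{ji}(t)=\omega(s)\cos(8\pi2^is),\qquad s=(t-t_{ji})/\lambda_j .$$

For a suitable constant $C_0\ge1$, the numbers $f_{ji}=C_02^i/\lambda_j$ satisfy $|g_{ji}^{(l)}|\le f_{ji}^{\,l}$ for $l=0,1,2$. Define

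$$\alpha_{ji}=\frac{\mu_j}{f_{ji}}=\frac{2^{-i-j}}{2C_0j^3},\qquad V(\mathbf u)=\sum_{j\ge1}\sum_{i=1}^j\alpha_{ji}^2\,g_{ji}(u_1)\sin\frac{u_2}{\alpha_{ji}},\qquad \Psi=\frac{3\Gamma+V}{5}.$$

**Gluing.** We use the usual regularized maximum. Choose $\nu>0$ with $\nabla^2\Phi_0\succeq\nu\mathbf I$ within distance $1$ of $\mathbf u_0$, and let $\eta=\nu r^2/16$. Put

$$F_0(\mathbf u)=B_{\Phi_0}(\mathbf u_0+\mathbf u,\mathbf u_0),\qquad F_1(\mathbf u)=\tfrac\nu2\Psi(\mathbf u)+2\eta .$$

Fix an explicit smooth convex function $\varphi$ with $\varphi(t)=0$ for $t\le-1$ and $\varphi(t)=t$ for $t\ge1$. Define

$$\Phi_{\zeta,r}(\mathbf u_0+\mathbf u)=\Phi_0(\mathbf u_0+\mathbf u)+\mathbf 1(\|\mathbf u\|<r)\cdot\eta\,\varphi\!\left(\frac{F_1(\mathbf u)-F_0(\mathbf u)}{\eta}\right).$$

On bounded sets, this function and its gradient can be evaluated to accuracy $\xi$ in time $\mathrm{poly}(1/\xi)$, because only the first $O(\ln(1/\xi))$ scales matter.

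**Proposition 7 (Properties of the potential).** *Let $\Phi=\Phi_{\zeta,r}$.*

*(a) $\Phi$ is regular, with $H$ independent of $r$, and $\|\nabla\Phi-\nabla\Phi_0\|\le2H_0r$ everywhere.*

*(b) If $\theta>0$, then on each bounded set $B_\Phi(\mathbf u,\mathbf u')\ge c\|\mathbf u-\mathbf u'\|^{2/\theta}$ for some $c>0$.*

*(c) Let $\alpha_0>0$ be sufficiently small and let $2\le K\le\alpha_0^{-1/3}$. There are $\alpha\in[\alpha_0,16\alpha_0]$ and vectors $\bar{\mathbf u},\boldsymbol\delta$ with $\|\bar{\mathbf u}-\mathbf u_0\|\le1$ and $\|\boldsymbol\delta\|\le1/K$ such that, uniformly for $\xi\in[0,K]$,*

$$\big\|\boldsymbol\sigma(\bar{\mathbf u}+\xi\boldsymbol\delta)-\mathbf q_0-\alpha\cos(2\pi\xi)\,\mathbf v\big\|=O\Big(\big(\alpha_0K\ln^3(1/\alpha_0)\big)^{\zeta/2}\Big).$$

## 4 Multiclass Classification, Multi-Label Learning, and Subset Ranking

Each of the following problems from [1] is admissible, so all results of Section 2.2 apply to it.

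**Multiclass classification.** With $d+1\ge3$ classes, let $\boldsymbol\phi$ send the first $d$ classes to the standard basis vectors and the last to $\mathbf 0$. Every loss matrix is affine in $\boldsymbol\phi(y)$. It is admissible unless one prediction is best for every label, so in particular the 0-1 loss is admissible. The potential $\Phi_0$ gives the multiclass logistic loss with the last score fixed at zero.

**Multi-label learning.** With $d\ge2$ tags, take $\boldsymbol\phi(\mathbf y)=\mathbf y\in\{0,1\}^d$. The Hamming loss $\sum_jy_j(1-2\widehat y_j)+\sum_j\widehat y_j$ is admissible. Here $\Phi_0(\mathbf u)=\sum_j\ln(1+e^{u_j})$ gives the binary relevance logistic loss.

**Subset ranking.** With $d\ge2$ items, let $\boldsymbol\phi(\mathbf y)$ be the rating vector rescaled to $[0,1]^d$. The discounted cumulative gain loss is affine in $\boldsymbol\phi(\mathbf y)$, and is admissible whenever the discount is not constant. The potential $\Phi_0$ gives the weighted logistic loss of [1].

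## 5 Conclusion

Under Assumption A, the hypotheses of [1] do not permit a polynomial improvement on $W^2/\epsilon^4$ by any efficient algorithm, even in dimensions where far fewer examples suffice statistically. Faster efficient learning needs an additional hypothesis, such as curvature of the surrogate in the *scores*. Theorems 2(ii) and 3 show that curvature of order $2/\theta$ yields exactly the exponent $4-2\theta$ in the worst case.

At fixed $W$, the unmodified logistic potential is strongly convex on the relevant scores. The proof of Theorem 2(ii) with $\theta=1$ then gives exponent $2$. Thus an arbitrarily small uniform change to the softmax can move the efficient exponent from $2$ to $4$. Our construction needs $d\ge2$ and gives no lower bound for scalar statistics. We have also kept $d$ fixed, and make no claim about the optimal dependence on it.

## References

[1] S. Agarwal. Efficient PAC learning for realizable-statistic models via convex surrogates. *NeurIPS*, 2025.

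[2] A. Agarwal, S. M. Kakade, N. Karampatziakis, L. Song, and G. Valiant. Least squares revisited: Scalable approaches for multi-class prediction. *ICML*, 2014.

[3] H. Bao and A. Takatsu. Proper losses regret at least 1/2-order. arXiv:2407.10417, 2024.

[4] P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.*, 2006.

[5] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

[6] A. Blum, M. Furst, M. Kearns, and R. J. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

[7] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[8] Y. Cao, H. Bao, L. Feng, and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025.

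[9] C. Ciliberto, L. Rosasco, and A. Rudi. A general framework for consistent structured prediction with implicit loss embeddings. *JMLR*, 2020.

[10] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.

[11] I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang, and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. *COLT*, 2023.

[12] V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

[13] R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

[14] S. M. Kakade, A. T. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

[15] A. Mao, M. Mohri, and Y. Zhong. A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968, 2024.

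[16] A. Nowak-Vila, F. Bach, and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

[17] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.

[18] M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

# Appendix

**Organization of the Appendix.** Appendix A proves Lemma 1 and derives Theorems 2, 3 and 5 from Proposition 7. Appendix B proves Proposition 7 and Theorem 6.

## A Supplement to Section 2 (Canonical RSMs and Main Results)

We will need label distributions with a prescribed statistic. Since $\mathbf q_0$ is interior, there is a fully supported $\mathbf p_0$ with $\boldsymbol\tau(\mathbf p_0)=\mathbf q_0$. There is also a linear map $\mathbf J$ from $\mathbb R^d$ to the zero-sum vectors of $\mathbb R^{\mathcal Y}$ with $\sum_y(\mathbf J\mathbf q)_y\boldsymbol\phi(y)=\mathbf q$. For $\mathbf q$ near $\mathbf 0$, the vector $P(\mathbf q)=\mathbf p_0+\mathbf J\mathbf q$ is a distribution with statistic $\mathbf q_0+\mathbf q$, and its entries are bounded away from zero. Bounding KL divergence by chi-squared divergence gives

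$$\mathrm{KL}\big(P(\mathbf q)\,\|\,P(\mathbf q')\big)=O(\|\mathbf q-\mathbf q'\|^2).\tag{2}$$

### A.1 Proof of Lemma 1

The difference between $\Phi$ and the support function of $\mathcal C$ is bounded and nonnegative. Hence $\psi\ge0$, and $\Phi-\langle\mathbf q,\cdot\rangle$ is coercive exactly when $\mathbf q\in\operatorname{int}\mathcal C$. A strictly convex function on $\mathbb R^d$ has a minimizer exactly when it is coercive, and the minimizer is unique. So $\boldsymbol\sigma$ is a bijection onto $\operatorname{int}\mathcal C$, and $\|\nabla_{\mathbf u}\psi\|=\|\boldsymbol\sigma(\mathbf u)-\boldsymbol\phi(y)\|\le\rho$.

The expected surrogate loss under $\mathbf p$ has the $H$-Lipschitz gradient $\boldsymbol\sigma(\mathbf u)-\boldsymbol\tau(\mathbf p)$. A gradient step of size $1/H$ lowers it by at least $\|\boldsymbol\sigma(\mathbf u)-\boldsymbol\tau(\mathbf p)\|^2/(2H)$. This proves strong properness.

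For any $\mathbf q,\mathbf q^*$ and $\widehat y$, optimality of $\mathrm{pred}(\mathbf q)$ at $\mathbf q$ gives

$$\ell(\mathbf q^*,\mathrm{pred}(\mathbf q))-\ell(\mathbf q^*,\widehat y)\le\langle\mathbf q^*-\mathbf q,\mathbf a_{\mathrm{pred}(\mathbf q)}-\mathbf a_{\widehat y}\rangle\le\kappa\|\mathbf q-\mathbf q^*\|.$$

Taking expectations, and using Jensen's inequality and strong properness, proves (1). ∎

### A.2 Proof of Theorem 2

**(i)** Theorem 3 of [1] concerns a $\gamma$-strongly proper, $\rho$-Lipschitz surrogate with values in $[0,B]$, whose coordinate classes have Rademacher complexity at most $C/\sqrt m$. At failure probability $1/3$, it bounds the sample complexity by

$$36\kappa^4\gamma^{-2}\epsilon^{-4}\big(2\sqrt2\rho Cd+B\sqrt{\ln6}\big)^2 .$$

Here $\gamma=1/H$, $C=W$ and $B=O(W)$. Projected gradient descent finds the approximate minimizers needed here and in (ii) in polynomial time.

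**(ii)** We bound the variance through the modulus of convexity, as in [4]. Constants in this part may depend on $W$. Let $Z_{\mathbf f}=\psi(Y,\mathbf f(X))-\psi(Y,\mathbf f^*(X))$, which is bounded. Its mean is

$$\mathcal E(\mathbf f):=\mathrm{reg}^\psi_D[\mathbf f]=\mathbf E\,B_\Phi(\mathbf f(X),\mathbf f^*(X)).$$

For $\theta>0$, Jensen's inequality and Proposition 7(b) give

$$\mathbf EZ_{\mathbf f}^2\le\rho^2\big(\mathbf E\|\mathbf f(X)-\mathbf f^*(X)\|^{2/\theta}\big)^\theta=O(\mathcal E(\mathbf f)^\theta).$$

For $\theta=0$, the final bound holds by boundedness.

Let $\epsilon'=\epsilon^2/(2H\kappa^2)$. Take a net of $\mathcal F_{p,W}$ of radius $\epsilon'/(20\rho)$ in the supremum norm, with log-cardinality $O(p\ln(1/\epsilon))$. Consider a net point $\mathbf g$ with $\mathcal E(\mathbf g)\ge\epsilon'/2$. By Bernstein's inequality, the empirical mean of $Z_{\mathbf g}$ is below $\mathcal E(\mathbf g)/2$ with probability at most $\exp(-\Omega(m\epsilon'^{\,2-\theta}))$. Since $2(2-\theta)=\zeta$, the stated sample size excludes all these events with probability at least $2/3$.

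In that case every $\mathbf f$ with $\mathcal E(\mathbf f)>\epsilon'$ has empirical mean of $Z_{\mathbf f}$ at least $\frac12\cdot\frac{19}{20}\epsilon'-\frac1{20}\epsilon'>\epsilon'/4$. So every $(\epsilon'/4)$-approximate empirical minimizer has $\mathcal E(\mathbf f)\le\epsilon'$. Now apply (1).

**(iii)** By the first inequality in (1), a net of radius $\epsilon/(2\kappa H)$ contains a function whose predictor has regret at most $\epsilon/2$. Its log-cardinality is $O(p\ln(W/\epsilon))$. Minimize the empirical target loss over this net and apply Hoeffding's inequality.

For the lower bound, put all mass on one unit vector and use the two label distributions $P(\pm3\epsilon\mathbf v/\Delta)$. Both are realizable for small $\epsilon$, because $\boldsymbol\sigma^{-1}$ is continuous and $W>\|\mathbf u_0\|$. Comparison with $\widehat y_\pm$ shows that the two regrets of any prediction sum to at least $3\epsilon$. A learner therefore distinguishes the two distributions, which takes $\Omega(\epsilon^{-2})$ examples by (2) and Pinsker's inequality. ∎

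### A.3 The Hard Distributions

Let $\epsilon$ be small, and suppose

$$K:=n^2M\le\epsilon^{-(\zeta-2)/8}.\tag{3}$$

Apply Proposition 7(c) with $\alpha_0=160\epsilon/\Delta$. Its error is at most

$$\beta=C_1\big(\epsilon K\ln^3(1/\epsilon)\big)^{\zeta/2}$$

for a constant $C_1\ge1$. By (3), $\beta=\widetilde O(\epsilon^{(\zeta+2)/4})=o(\epsilon)$.

For $\mathbf z,\mathbf s\in\mathbb Z_M^n$, viewed as integer vectors, put

$$\mathbf x(\mathbf z)=\Big(\frac12,\frac{\mathbf z}{2nM}\Big),\qquad \mathbf W_{\mathbf s}^\top=\big(2\bar{\mathbf u},\ 2n\,\boldsymbol\delta\mathbf s^\top\big),\qquad c_{\mathbf s}(\mathbf z)=\cos\frac{2\pi\langle\mathbf s,\mathbf z\rangle}{M}.$$

Then $\|\mathbf x(\mathbf z)\|\le1$, and $\mathbf W_{\mathbf s}$ has Frobenius norm at most $2\|\bar{\mathbf u}\|+2\le W_0$. Moreover, $\mathbf W_{\mathbf s}^\top\mathbf x(\mathbf z)=\bar{\mathbf u}+\xi\boldsymbol\delta$ with $\xi=\langle\mathbf s,\mathbf z\rangle/M\in[0,K]$. Hence

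$$\big\|\boldsymbol\sigma(\mathbf W_{\mathbf s}^\top\mathbf x(\mathbf z))-\mathbf q_0-\alpha c_{\mathbf s}(\mathbf z)\mathbf v\big\|\le\beta.\tag{4}$$

We define three distributions. In each, the instance is $\mathbf x(\mathbf z)$ for a uniform $\mathbf z$, and the label has the following law:

$$D_{\mathbf s}:\ P\big(\boldsymbol\sigma(\mathbf W_{\mathbf s}^\top\mathbf x(\mathbf z))-\mathbf q_0\big),\qquad \widetilde D_{\mathbf s}:\ P\big(\alpha c_{\mathbf s}(\mathbf z)\mathbf v\big),\qquad D_\varnothing:\ \mathbf p_0 .$$

The first belongs to $\mathcal D_{n+1,W_0}$. By (2) and (4),

$$\mathrm{KL}(\widetilde D_{\mathbf s}\,\|\,D_{\mathbf s})=O(\beta^2).\tag{5}$$

For a predictor $h$, let $v_h(\mathbf z)=\langle\mathbf v,\mathbf a_{h(\mathbf x(\mathbf z))}\rangle$. Note that $|v_h|\le\kappa/2$.

**Lemma 8 (Good predictors correlate with the wave).** *If $\mathbf s\ne\mathbf 0$ and $\mathrm{reg}_{D_{\mathbf s}}[h]\le10\epsilon$, then $\mathbf E_{\mathbf z}[c_{\mathbf s}v_h]\le-\Delta/8$.*

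*Proof.* Let $\ell_0=\min_{\widehat y}\ell(\mathbf q_0,\widehat y)$. By (4), the risk of $h$ is at least $\ell_0+\alpha\mathbf E[c_{\mathbf s}v_h]-\kappa\beta/2$.

Orthogonality of characters gives $\mathbf Ec_{\mathbf s}=0$ and $\mathbf E|c_{\mathbf s}|\ge\mathbf Ec_{\mathbf s}^2\ge1/2$. The predictor that outputs $\widehat y_+$ where $c_{\mathbf s}>0$, and $\widehat y_-$ elsewhere, therefore has risk at most

$$\ell_0-\tfrac12\alpha\Delta\,\mathbf E|c_{\mathbf s}|+\tfrac12\kappa\beta\ \le\ \ell_0-\tfrac14\alpha\Delta+\tfrac12\kappa\beta .$$

It follows that $\mathbf E[c_{\mathbf s}v_h]\le-\Delta/4+(10\epsilon+\kappa\beta)/\alpha$. For small $\epsilon$, the last term is at most $20\epsilon/\alpha_0=\Delta/8$. ∎

### A.4 Proof of Theorem 3

Suppose that (3) holds and $7\le n\le p-1$. Let

$$N=\min\big\{\lfloor W^2/W_0^2\rfloor,\ \lfloor p/(n+1)\rfloor\big\}=\Omega\big(\min\{p,W^2\}/n\big).$$

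We show that, for a small constant $c_0>0$, an efficient learner with

$$m\le c_0N/\beta^2\tag{6}$$

yields a distinguisher of size $\mathrm{poly}(1/\epsilon)$ with advantage greater than $1/4$.

**Independent blocks.** Reserve $N$ disjoint blocks of $n+1$ coordinates. For secrets $\mathbf s_1,\dots,\mathbf s_N$, let $D$ choose a uniform block $l$, draw from $D_{\mathbf s_l}$, and place the instance in block $l$. Stacking the matrices $\mathbf W_{\mathbf s_l}$ gives Frobenius norm at most $\sqrt NW_0\le W$, so $D\in\mathcal D_{p,W}$. The blocks have disjoint supports. Regret under $D$ is therefore the average of the $N$ nonnegative block regrets.

**The distinguisher.** Given challenge samples $(\mathbf z,t)$, proceed as follows.

1. Choose a uniform block $l^*$, and independent uniform secrets for all other blocks.
2. Generate $m$ examples, each in a uniform block $l$. If $l\ne l^*$, sample from $D_{\mathbf s_l}$. If $l=l^*$, take a fresh challenge sample, use the instance $\mathbf x(\mathbf z)$, and draw the label from $P\big(\alpha\chi^{-1}\cos(2\pi t/M)\mathbf v\big)$.
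3. Run the learner, and let $h$ be its predictor restricted to block $l^*$. Enforce the time bounds, using a default prediction if they are exceeded.
4. On fresh challenge samples, estimate $\mathbf E[\cos(2\pi t/M)v_h(\mathbf z)]$ with error less than $\chi\Delta/16$ and failure probability at most $0.01$. Accept if the estimate is at most $-\chi\Delta/16$.

Step 4 uses a constant number of samples. Step 2 can be implemented within total variation distance $0.01$ by computing the label probabilities to inverse-polynomial accuracy. Since $p,W\le\epsilon^{-1/c}$, the circuit has size $\mathrm{poly}(1/\epsilon)$.

**Uniform challenge.** Here $t$ is uniform and independent of $\mathbf z$, so the expectation in step 4 is zero. The acceptance probability is at most $0.01$.

**Challenge with secret $\mathbf s$.** Symmetry of the noise gives

$$\mathbf E[\cos(2\pi t/M)\mid\mathbf z]=\chi c_{\mathbf s}(\mathbf z).\tag{7}$$

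Because $P$ is affine, the examples in block $l^*$ have law $\widetilde D_{\mathbf s}$. Set $\mathbf s_{l^*}=\mathbf s$, and condition on $l^*$ and all secrets. An example falls in block $l^*$ with probability $1/N$. So by (5), the KL divergence of the generated sample from $D^m$ is $O(m\beta^2/N)$. By (6) and Pinsker's inequality, their total variation distance is at most $0.05$ when $c_0$ is small.

If the sample were drawn from $D^m$, then $l^*$ would be independent of the secrets and the learner's output. By Markov's inequality, the regret on block $l^*$ would be at most $10\epsilon$ with probability at least $\frac23\cdot\frac9{10}=0.6$. Also, $\mathbf s=\mathbf 0$ has probability below $0.01$.

When the block regret is at most $10\epsilon$ and $\mathbf s\neq\mathbf 0$, Lemma 8 and (7) show that the expectation in step 4 is at most $-\chi\Delta/8$. Accounting for sampling precision and estimation failure, the acceptance probability is at least $0.6-0.05-3(0.01)>1/2$. The advantage thus exceeds $1/4$.

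**Choice of $n$.** The right side of (6) is

$$\Omega\!\left(\frac{\min\{p,W^2\}}{\epsilon^\zeta\, nK^4\ln^{12}(1/\epsilon)}\right),\qquad K=n^{O(1)}.$$

For (i), take $n=\lceil\epsilon^{-c'}\rceil$. Choose $c'>0$ so small that, for small $\epsilon$, condition (3) holds, $n+1\le\epsilon^{-c}$, and $nK^4\ln^{12}(1/\epsilon)=o(\epsilon^{-c})$. A violation of (i) then implies (6). Violations for arbitrarily small $\epsilon$ would give distinguishers of size $\mathrm{poly}(n)$ for infinitely many $n$, contradicting Assumption A.

For (ii), take $n=\lceil\ln^{2/a}(1/\epsilon)\rceil$. Then $nK^4\ln^{12}(1/\epsilon)$ is polylogarithmic in $1/\epsilon$, and the distinguisher has size at most $2^{n^a}$ for small $\epsilon$. The same contradiction follows. ∎

### A.5 Proof of Theorem 5

The counting argument is the Fourier argument for parities [5]. The use of statistical query hardness to rule out convex relaxations is due to [12]; we give a direct proof for our setting.

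Use Appendix A.3 with $M=2$. Condition (3) holds for small $\epsilon$, and the functions $c_{\mathbf s}$ form an orthonormal basis. By Parseval's identity, $\sum_{\mathbf s}\mathbf E[c_{\mathbf s}v_h]^2\le\kappa^2/4$. By Lemma 8, any fixed predictor has regret at most $\epsilon$ under $D_{\mathbf s}$ for at most

$$S_0=1+16\kappa^2/\Delta^2$$

secrets $\mathbf s$.

Next, let $\mathbf g(\mathbf z,y)$ take values of norm at most $G$ in a Hilbert space. Put

$$\widehat{\mathbf g}(\mathbf s):=\mathbf E_{\widetilde D_{\mathbf s}}\mathbf g-\mathbf E_{D_\varnothing}\mathbf g=\mathbf E_{\mathbf z}\Big[c_{\mathbf s}(\mathbf z)\sum_y\alpha(\mathbf J\mathbf v)_y\,\mathbf g(\mathbf z,y)\Big].$$

For small $\epsilon$, the inner sum has norm at most $G$. Parseval's identity gives

$$\sum_{\mathbf s}\|\widehat{\mathbf g}(\mathbf s)\|^2\le G^2.\tag{8}$$

By (5), the total variation distance between $D_{\mathbf s}$ and $\widetilde D_{\mathbf s}$ is $O(\beta)$. Also $\beta\ge\epsilon^2\ge2^{-n/4}$ for small $\epsilon$.

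**(i)** Let $\mathbf w$ minimize the $\psi'$-risk under $D_\varnothing$ over $\mathcal K$. It exists by weak compactness. This risk is a finite sum of continuous convex functions. Hence there are subgradients $\mathbf g(\mathbf z,y)$ of $\psi'(\cdot;\mathbf x(\mathbf z),y)$ at $\mathbf w$ with $\langle\mathbf E_{D_\varnothing}\mathbf g,\mathbf w'-\mathbf w\rangle\ge0$ for all $\mathbf w'\in\mathcal K$. Convexity gives

$$\mathbf E_{\widetilde D_{\mathbf s}}\big[\psi'(\mathbf w';X,Y)-\psi'(\mathbf w;X,Y)\big]\ge\langle\mathbf E_{D_\varnothing}\mathbf g+\widehat{\mathbf g}(\mathbf s),\mathbf w'-\mathbf w\rangle\ge-R\,\|\widehat{\mathbf g}(\mathbf s)\|.$$

By (8), at least three quarters of the secrets satisfy $\|\widehat{\mathbf g}(\mathbf s)\|\le2G2^{-n/2}$. For each of them, the surrogate regret of $\mathbf w$ under $D_{\mathbf s}$ is at most $2\cdot2^{-n/4}+O(\beta)\le\beta_*$, provided $C$ is large. For small $\epsilon$ there are more than $S_0$ such secrets. One of them therefore has $\mathrm{reg}_{D_{\mathbf s}}[h_{\mathbf w}]>\epsilon$.

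**(ii)** Let the oracle answer with the expectation under $D_\varnothing$ whenever that answer is valid. Fix the learner's randomness, and consider its run when all queries receive these answers. By (8) with $G=1$, each query has $|\widehat g(\mathbf s)|>\beta$ for at most $\beta^{-2}\le\epsilon^{-4}$ secrets. For every other secret, its answer is valid at tolerance $\beta_*$.

With at most $2^{n/2}$ queries, the learner thus succeeds for at most $2^{n/2}\epsilon^{-4}+S_0=o(2^n)$ secrets. Averaging over its randomness gives a secret for which the success probability is below $2/3$. ∎

## B Supplement to Section 3 (The Hard Surrogate)

### B.1 Proof of Proposition 7

We use the following fact. If a function is $C^1$, and is $C^2$ off a hyperplane, then Hessian bounds off that hyperplane imply the corresponding convexity and Lipschitz-gradient bounds everywhere. To see this, integrate along segments not contained in the hyperplane and pass to limits.

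**The function $\Psi$.** For $t\in[t_{j+1},t_j]$, the definition of $A$ gives

$$\mu_j^2\le A''(t)\le4\mu_j^2,\qquad 0\le A'(t)\le4\mu_j^2t_j\le4\cdot2^{-\zeta j/2}.\tag{9}$$

At most one summand of $V$ is nonzero at any point, and $V$ is smooth off the hyperplane $u_1=0$. Both $V$ and $\nabla V$ tend to zero uniformly as $u_1\to0$, so $V$ is $C^1$. Off the hyperplane, $\alpha_{ji}f_{ji}=\mu_j$ and (9) give

$$|\partial_{11}V|\le A''(u_1),\qquad|\partial_{12}V|\le\sqrt{A''(u_1)},\qquad|\partial_{22}V|\le1 .$$

Thus, for every vector $\boldsymbol\xi$,

$$|\boldsymbol\xi^\top\nabla^2V\boldsymbol\xi|\le\big(\sqrt{A''}\,|\xi_1|+|\xi_2|\big)^2\le2\,\boldsymbol\xi^\top\nabla^2\Gamma\boldsymbol\xi .$$

Since $\nabla^2\Gamma\preceq\mathbf I$, we obtain in particular

$$\tfrac18\nabla^2\Gamma\preceq\nabla^2\Psi\preceq\mathbf I,\qquad\Psi(\mathbf 0)=0,\qquad\nabla\Psi(\mathbf 0)=\mathbf 0.\tag{10}$$

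The gluing uses (10) only on the ball of radius $r$.

**Part (a).** By (10), $0\le\Psi(\mathbf u)\le\|\mathbf u\|^2/2$. So, for $\|\mathbf u\|\le r$,

$$2\eta-\tfrac{H_0}2\|\mathbf u\|^2\le F_1(\mathbf u)-F_0(\mathbf u)\le2\eta-\tfrac\nu4\|\mathbf u\|^2 .$$

The upper bound is at most $-\eta$ when $\|\mathbf u\|^2\ge3r^2/4$. The added term thus vanishes near the boundary of the ball, and $\Phi$ is $C^1$. Since $\varphi\ge0$, we have $\Phi\ge\Phi_0$.

The lower bound is at least $\eta$ when $\|\mathbf u\|\le r_1:=\sqrt{2\eta/H_0}$. Therefore

$$\boldsymbol\sigma(\mathbf u_0+\mathbf u)=\mathbf q_0+\tfrac\nu2\nabla\Psi(\mathbf u)\qquad\text{for }\|\mathbf u\|\le r_1.\tag{11}$$

Inside the ball of radius $r$, let $\mathbf n=\nabla(F_1-F_0)$, so that $\|\mathbf n\|\le2H_0r$. We have $\nabla\Phi-\nabla\Phi_0=\varphi'\mathbf n$ with $0\le\varphi'\le1$, which proves the gradient estimate. Off the hyperplane,

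$$\nabla^2\Phi=(1-\varphi')\nabla^2F_0+\varphi'\nabla^2F_1+\eta^{-1}\varphi''\,\mathbf n\mathbf n^\top .$$

This is at most $H\mathbf I$ with $H=H_0+64H_0^2\|\varphi''\|_\infty/\nu$, which does not depend on $r$. By (10), it is also at least a positive constant times $\nabla^2\Gamma$.

Outside the ball, $\nabla^2\Phi_0$ is uniformly positive definite on bounded sets. Consequently, on each bounded convex set,

$$\Phi(\mathbf u_0+\cdot)-c\,\Gamma\ \text{ is convex for some }c>0.\tag{12}$$

Since $A''>0$ away from zero, $\Gamma$ is strictly convex. Hence so is $\Phi$.

**Part (b).** Let $\theta>0$. From $\mu_j^2=(2^{-\theta j})^{2/\theta-2}$ and (9), we have $A''(t)\ge\min\{1,|t|\}^{2/\theta-2}$ for all $t$.

The divergence $B_A(t,t')$ is the integral of $|t-\xi|A''(\xi)$ over the interval between $t$ and $t'$. Let $l=|t-t'|/4$. Removing the points within distance $l$ of $t$ or of $0$ leaves measure at least $l$. Thus

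$$B_A(t,t')\ge l^2\min\{1,l\}^{2/\theta-2}.$$

On a bounded set, this is at least a positive constant times $|t-t'|^{2/\theta}$. The quadratic terms of $\Gamma$ satisfy the same kind of bound, because $2/\theta>2$. Summing over coordinates and using (12) proves (b).

**Part (c).** Let $i=\lceil\log_2K\rceil$. For $j\ge i$, the numbers

$$\frac{\nu\alpha_{ji}}{10}=\frac{\nu}{20C_0}\,\frac{2^{-i-j}}{j^3}$$

decrease to zero, and consecutive ones differ by a factor of at most $16$. For small $\alpha_0$, the first is at least $\alpha_0$, since $4^i\le4\alpha_0^{-2/3}$. Choose the largest $j$ for which this number is at least $\alpha_0$, and call the number $\alpha$. Then

$$\alpha\le16\alpha_0,\qquad j=O(\ln(1/\alpha_0)),\qquad 2^{-j}=O\big(\alpha_0K\ln^3(1/\alpha_0)\big).\tag{13}$$

In particular, $t_j\le r_1$ for small $\alpha_0$. Put

$$\bar{\mathbf u}=\mathbf u_0+\Big(t_{ji}+\frac{\lambda_j}{4}\Big)\mathbf e_1,\qquad\boldsymbol\delta=\frac{\lambda_j}{4\cdot2^i}\,\mathbf e_1 .$$

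These satisfy the stated norm bounds. For $\xi\in[0,K]$, write $\bar{\mathbf u}+\xi\boldsymbol\delta=\mathbf u_0+t\mathbf e_1$. Then $(t-t_{ji})/\lambda_j\in[1/4,1/2]$, so $g_{ji}(t)=\cos(2\pi\xi)$. By (11),

$$\boldsymbol\sigma(\bar{\mathbf u}+\xi\boldsymbol\delta)=\mathbf q_0+\alpha\cos(2\pi\xi)\,\mathbf v+\tfrac{3\nu}{10}A'(t)\,\mathbf e_1 .$$

Equations (9) and (13) bound the last term as claimed. ∎

### B.2 Proof of Theorem 6

Here $\theta=0$, $t_j=1/j$ and $\mu_j=2^{-j}$. Replace $A''$ by the bounded smooth function $4^{1-1/|t|}$, with value $0$ at $t=0$. It still satisfies (9). Enlarge $C_0$ so that $|g_{ji}^{(l)}|\le f_{ji}^{\,l}$ for all $l\le k$, and put

$$S(t)=\sum_{j,i}\mu_jf_{ji}^{-k}g_{ji}(t).$$

On $[t_{j+1},t_j]$, the function $S$ and its first $k$ derivatives are bounded by $\mu_j$. Thus $S\in C^k$ and $|S'|,|S''|\le\sqrt{A''}$. Replace $\Psi$ by

$$\Psi(\mathbf u)=\tfrac14\Big[(1+u_1^2)u_2^2+u_2S(u_1)+3A(u_1)+\tfrac12\textstyle\sum_{l\ge3}u_l^2\Big].$$

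In the first two coordinates, the Hessian of $4\Psi$ has quadratic form

$$(2u_2^2+u_2S''+3A'')\xi_1^2+(8u_1u_2+2S')\xi_1\xi_2+2(1+u_1^2)\xi_2^2 .$$

For $\|\mathbf u\|\le1/4$, we have

$$|8u_1u_2\xi_1\xi_2|\le u_2^2\xi_1^2+\xi_2^2,\qquad|u_2S''|\le u_2^2+\tfrac14A'',\qquad|2S'\xi_1\xi_2|\le2A''\xi_1^2+\tfrac12\xi_2^2 .$$

The form therefore lies between $\frac34A''\xi_1^2+\frac12\xi_2^2$ and $4(\xi_1^2+\xi_2^2)$. So (10) holds on this ball, and the same gluing gives a regular $C^k$ potential. Theorem 2 follows, since its proof for $\theta=0$ does not use Proposition 7(b).

On the first axis, $\nabla\Psi(t\mathbf e_1)=\frac34A'(t)\mathbf e_1+\frac14S(t)\mathbf v$. The wave with indices $(j,i)$ now has amplitude proportional to $2^{-j-ki}j^{-3k}$, while the error is still $O(4^{-j})$. Choosing $i$ and $j$ as before proves Proposition 7(c) for $K\le\alpha_0^{-1/(4k)}$, with error

$$O\big(\alpha_0^2K^{2k}\ln^{6k}(1/\alpha_0)\big).$$

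Replace (3) by $K\le\epsilon^{-1/(8k)}$. Then $\beta=\epsilon^2\,\mathrm{poly}(K,\ln(1/\epsilon))=o(\epsilon)$, so Lemma 8 and the reduction under (6) are unchanged. Theorem 3 follows after decreasing $c'$ in part (i) and increasing $C$ in part (ii).

For the $C^\infty$ potential, take $k=2$ and keep only the waves with $i\le\sqrt j$. For each $l$, the $l$-th derivative of $S$ on scale $j$ is $O_l\big(2^{-j}(2^{\sqrt j}j^3)^l\big)$, which tends to zero. Hence $S$ and $\Phi$ are smooth. In the proof of Theorem 3(ii), $K$ is polylogarithmic in $1/\epsilon$. The selected indices therefore satisfy $j=\Theta(\ln(1/\epsilon))$ and $i=O(\ln j)\le\sqrt j$ for small $\epsilon$. The required wave has been kept, and that proof applies. ∎
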